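# The Attainable Per-Arm Gap Bounds in Gaussian Satisficing Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a satisficing bandit problem, any arm whose mean reaches a known threshold is good enough. If such an arm exists, the expected number of pulls of each insufficient arm can be bounded in terms of two gaps: the distance of that arm below the threshold, and the distance of the best arm above it. Several incomparable bounds of this form are known. For unit-variance Gaussian rewards and gaps of at most one, we determine, up to universal constant factors, all such bounds that can be guaranteed for every number of arms. The criterion is explicit and assumes no regularity of the bound. Its proof rests on a theorem of de Finetti type: any such bound is attained, with no loss, by a single index rule that does not know the number of arms. We also settle how these guarantees extend from few arms to many. Every two-armed bound extends to all numbers of arms at the price of a constant factor and an additive iterated logarithm. A constant factor alone is not enough: for every $K\ge2$ and $C$, some bound is attainable with $K$ arms while $C$ times this bound is not attainable with $K+1$ arms.

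## 1 Introduction

A bandit algorithm that competes with the best arm can never stop exploring (Lai & Robbins, 1985). A learner that is content with any arm reaching a known threshold $S$ is in a better position. When such an arm exists, the expected total number $\mathbb E[N_i]$ of pulls of an insufficient arm $i$ can be kept finite. Its size depends on the insufficiency gap $\widetilde\Delta_i=S-\mu_i$ and on the excess gap $\Delta_*=\max_j\mu_j-S$, whose sum is the usual gap $\Delta_i$.

Different algorithms give different dependencies. Michel et al. (2023) obtain $\mathbb E[N_i]$ of order $\widetilde\Delta_i^{-2}+\Delta_*^{-2}$. The methods of Garivier et al. (2019) and Hüyük & Tekin (2021) give order $\widetilde\Delta_i^{-2}\log(1/\widetilde\Delta_i)$. Rouyer et al. (2024) asked whether such bounds must deteriorate when one gap is much smaller than the other. They proved that order $\Delta_i^{-2}$ pulls are necessary. For two arms, they gave a lower bound of order $\Delta_i^{-2}\log(\Delta_i/\Delta_*)$ on one of a pair of instances, and an algorithm with leading term $\Delta_i^{-2}\log(1/\Delta_*)$. They left the extension to more arms open.

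These results raise two general questions. For which functions $F$ can one guarantee $\mathbb E[N_i]\le F(\widetilde\Delta_i,\Delta_*)$? And does a guarantee for two arms carry over to more arms? We answer both for realizable problems with unit-variance Gaussian rewards and means within distance one of $S$.

Our main result, Theorem 4.2, characterizes the bounds that can be guaranteed for every number of arms. Let $F_{q,r}$ be the infimum of $F$ over $\widetilde\Delta_i\le2^{-q}$ and $\Delta_*\le2^{-r}$. Up to universal constant factors, $F$ can be guaranteed if and only if for every $p$ there are positive weights $w_0,\dots,w_p$ of total mass at most $1/e$ with

$$F_{q,p}\ge4^q\log\frac1{w_q}\quad\text{and}\quad F_{q,r}\ge w_r\,4^q\log\frac1{w_q}\qquad\text{for all }q,r\le p .$$

An algorithm built from the weights attains the bound, also for sub-Gaussian rewards. Necessity relies on Theorem 3.1, which replaces arbitrary algorithms, one for each number of arms, by a single index rule with exactly the same guarantee.

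One consequence is the complete trade-off between the two kinds of unbalanced gaps for a natural class of scale-free bounds (Corollary 5.2). One end of this trade-off gives regret

$$O\Big(\sum_{i:\mu_i<S}\frac{\log(e\Delta_i/\Delta_*)}{\Delta_i}\Big)$$

in the sense of Rouyer et al. (2024), for any number of arms. This matches the order of their two-armed lower bound.

The second question has a two-sided answer. Every two-armed bound extends to all numbers of arms, up to a constant factor, after adding $\Delta_i^{-2}\log\log(4/\Delta_*)$ (Theorem 5.4). Without an additive term, the extension can fail by an arbitrarily large factor, and this happens at every step from $K$ to $K+1$ arms (Theorem 5.5). So no fixed number of arms exhibits all the obstructions.

### 1.1 Related Literature

Bounded regret with a known separating value or a known optimal mean goes back to Lai & Robbins (1984). Finite-time bounds were given by Bubeck et al. (2013) and Garivier et al. (2019). In the satisficing setting, Feng et al. (2025) bound the regret in terms of $\Delta_*$ alone, and their extended version combines this with bounds in terms of $\widetilde\Delta_i$. The work of Rouyer et al. (2024) has a later conference version (Rouyer et al., 2026). We could not consult its full text. As we recall it, it states a $K$-armed upper bound of order $\sum_i\log(K/\Delta_*)/\Delta_i$ and a nearly matching lower bound. These works study particular bounds. Describing all achievable guarantees is closer in spirit to the Pareto frontier of worst-case regrets of Lattimore (2015).

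We use several existing ideas. The two-armed arguments in Lemma 5.1, which swap the roles of the arms or duplicate the sufficient arm, follow Rouyer et al. (2024) and Garivier et al. (2019). Lemma 4.3 is a version of the lower bound of Farrell (1964) for tests of power one, and similar sums over scales appear in Chen et al. (2017). Theorem 3.1 uses the standard empirical-measure approach to de Finetti's theorem (Aldous, 1985; Sznitman, 1991). Unlike the index theorem of Gittins (1979), it involves neither a prior nor discounting.

## 2 Problem Setting and Notation

There are $K\ge2$ arms. The $n$-th pull of arm $j$ gives the reward $X_{j,n}\sim\mathcal N(\mu_j,1)$, and all rewards are independent. We shift the rewards so that $S=0$ and assume $\mu_j\in[-1,1]$. Arm $j$ is *sufficient* if $\mu_j\ge0$, and an instance is *realizable* if it has a sufficient arm. In particular, $\Delta_*=0$ is allowed.

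Algorithms may be randomized and are not given a horizon. We write $N_i(T)$ for the number of pulls of arm $i$ in $T$ rounds, and $N_i=\lim_TN_i(T)$. The satisficing regret of Michel et al. (2023) and its variant by Rouyer et al. (2024) are

$$\mathcal R_T^S=\sum_{i:\mu_i<0}\widetilde\Delta_i\,\mathbb E[N_i(T)],\qquad\bar{\mathcal R}_T^S=\sum_{i:\mu_i<0}(\bar\mu-\mu_i)\,\mathbb E[N_i(T)],$$

where $\bar\mu$ is the smallest sufficient mean. Both are at most $\sum_{i:\mu_i<0}\Delta_i\mathbb E[N_i]$.

**Definition 2.1.** A *gap bound* is any function $F:(0,1]\times[0,1]\to[0,\infty]$. It is *$K$-attainable* if some algorithm satisfies
$$\mathbb E[N_i]\le F(\widetilde\Delta_i,\Delta_*)$$
for every insufficient arm $i$ of every realizable $K$-armed instance. It is *attainable* if it is $K$-attainable for all $K\ge2$. The algorithm may depend on $F$ and $K$.

We use $b$ for insufficiency gaps and $a$ for excess gaps. For integers $q,r\ge0$, let
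$$F_{q,r}:=\inf\{F(b,a):0<b\le2^{-q},\ 0\le a\le2^{-r}\}.$$
These numbers are nondecreasing in $q$ and $r$. We call $F$ *monotone* if it is nonincreasing in each argument, in which case $F_{q,r}=F(2^{-q},2^{-r})$.

**Definition 2.2.** An *index rule* draws a shared random seed $\xi$ and, independently, i.i.d. private seeds $U_j$. After $n$ pulls, arm $j$ has the index
$$z_j(n)=\zeta_n(\xi,U_j,X_{j,1},\dots,X_{j,n}),$$
which is nondecreasing in $n$. In each round the rule pulls an arm of smallest current index, breaking ties by label. The functions $\zeta_n$ and the laws of the seeds depend neither on $j$ nor on $K$.

## 3 A Reduction to Index Rules

A general algorithm can use the rewards of one arm to decide how to rank two others. We show that this freedom does not help with bounds that must hold for every $K$.

**Theorem 3.1.** *If $F$ is attainable, then a single index rule attains $F$ for all $K$. The rule can be chosen so that, given $\xi$, every $z_j(n)$ has a law without atoms, whatever the mean of arm $j$.*

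*Proof.* If $F\equiv\infty$, take $z_j(n)=n+U_j$ with $U_j$ uniform on $[0,1]$. Otherwise fix $(b_0,a_0)$ with $F(b_0,a_0)<\infty$. Let $A_K$ attain $F$ with $K$ arms. We let it relabel the arms uniformly at random, which preserves its guarantee. We run $A_K$ on the *reference instance*, in which all means equal $-b_0$.

*Step 1: a clock.* If the mean of arm $j$ is changed to $a_0$, the other arms are pulled finitely often, so $N_j=\infty$ almost surely. The event $\{N_j\le n\}$ involves only the first $n$ rewards of arm $j$, so it is also null in the reference instance. Hence every arm is pulled infinitely often there. Define
$$\phi_t=\frac1K\sum_{l=1}^K\big(1-2^{-N_l(t-1)}\big)\in[0,1].$$
This clock is strictly increasing and is known before round $t$. Let $z_j(n)$ be its value in the round of the $(n+1)$-th pull of arm $j$. The *records*
$$Y_j=(z_j(0),X_{j,1},z_j(1),X_{j,2},\dots)\in([0,1]\times\mathbb R)^{\mathbb N}$$
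are exchangeable. Let $M_K$ be their empirical measure.

The laws of $Y_1$ are tight as $K$ varies, because the law of the rewards is fixed. Hence the laws of $M_K$ are tight, and along a subsequence $M_K$ converges in law to a random probability measure $M$. By exchangeability, the law of $(Y_1,Y_2)$ is within $O(1/K)$ of $\mathbb E[M_K\otimes M_K]$ in total variation. It therefore converges to $\mathbb E[M\otimes M]$.

*Step 2: properties of the limit.* Almost surely, a record with law $M$ has the following properties for every $n$.

1. $z(n)\le z(n+1)$.
2. The law of $z(n)$ has no atom.
3. $X_{n+1}$ has law $\mathcal N(-b_0,1)$ and is independent of the coordinates before it.

The first property is a closed condition and holds under $M_K$.

For the second, note that the $(n+1)$-th pull of any arm advances the clock by $2^{-n-1}/K$. Thus $M_K(z(n)\in I)\le2^{n+1}|I|+1/K$ for every interval $I$. The mass of an open set is lower semicontinuous in the measure. So $M(z(n)\in I)\le2^{n+1}|I|$ for all open intervals with rational endpoints.

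For the third, let $g$ be a bounded continuous function of the coordinates before $X_{n+1}$. Let $h$ be bounded and continuous with mean zero under $\mathcal N(-b_0,1)$. Ordered by time, $\sum_jg(Y_j)h(X_{j,n+1})$ is a sum of $K$ bounded martingale differences. Hence $\int g\,h(X_{n+1})\,dM_K$ has second moment $O(1/K)$, and $\int g\,h(X_{n+1})\,dM=0$ almost surely. Countable determining families of $g$ and $h$ give the claim.

*Step 3: the rule.* Take $\xi=M$, and let $Y$ have conditional law $M$ given $M$. Each arm uses its private seed to draw $z_j(n)$ from the conditional law of the coordinate $z(n)$ of $Y$, given $M$ and the preceding coordinates, evaluated at its own history. Call this rule $B$.

By property 3, when all means are $-b_0$, the records produced by $B$ are i.i.d. with law $M$ given $\xi$. Changing a mean replaces the law of any finite part of a record by an equivalent law. So properties 1 and 2 hold for all means. In particular, two different arms almost surely never tie.

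*Step 4: the guarantee.* Fix $b$, $a$ and $T$. Let $\psi(Y_1,Y_2)$ count the entries of arm 1 among the $T$ smallest of the numbers $z_1(n),z_2(n)$ with $n<T$. Under $A_K$, this is the number of pulls of arm 1 among the first $T$ pulls that go to arm 1 or 2. That number is at most $N_1$, and it involves only the first $T$ rewards of each of these two arms.

Let $\Lambda$ be the likelihood ratio of these $2T$ rewards for the means $(-b,a)$ against $(-b_0,-b_0)$. The guarantee of $A_K$ on the instance $(-b,a,-b_0,\dots,-b_0)$ gives
$$\mathbb E_{\mathrm{ref}}^{A_K}[\Lambda\psi]\le F(b,a).$$
The function $\Lambda$ is continuous and integrable, and its law does not depend on $K$. The function $\psi$ is bounded, and continuous away from ties. We may therefore pass to the limit along the subsequence, which gives $\mathbb E^B_{(-b,a)}[N_1(T)]\le F(b,a)$. Letting $T\to\infty$ proves the guarantee for two arms.

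With more arms, the pulls that $B$ gives to arm $i$ and to a best arm form an initial segment of its run on these two arms alone. So $N_i$ can only be smaller. □

## 4 A Characterization of the Attainable Bounds

**Definition 4.1.** A gap bound $F$ is *coherent* if for every integer $p\ge0$ there are $w_0,\dots,w_p>0$ with $\sum_qw_q\le1/e$ such that, for all $q,r\le p$,
$$F_{q,p}\ge4^q\log(1/w_q),\tag{1}$$
$$F_{q,r}\ge w_r\,4^q\log(1/w_q).\tag{2}$$

**Theorem 4.2.** *Let $F$ be any gap bound.*

*(a) If $F$ is attainable, then $3500\,F$ is coherent.*

*(b) If $F$ is coherent, then the index rule in Algorithm 1 attains $13000\,F$ for all $K$. This part also holds for 1-sub-Gaussian rewards.*

To interpret the definition, consider a learner that is searching for an arm with excess $2^{-p}$. Think of $w_q$ as the probability that it sets aside a sufficient arm because the arm appears to be $2^{-q}$ below the threshold. These errors must have a bounded sum. Keeping the error at $w_q$ costs $4^q\log(1/w_q)$ pulls of each arm that really has this gap, which gives (1). If the true excess is $2^{-r}$, the learner loses the sufficient arm with probability about $w_r$ and then pays the same costs. This gives (2).

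For finite $F$, the weights can be found by iteration. The conditions read $w_q\ge\exp(-F_{q,p}/4^q)$ and $w_q\ge\exp(-F_{q,r}/(4^qw_r))$, and the right-hand sides are nondecreasing in $w$. So they have a least solution, and one only has to check its total mass.

### 4.1 Lower Bound

In this section, $\mathbb P_\mu$ and $\mathbb E_\mu$ refer to a single arm of mean $\mu$. Stopping times may use an independent seed.

**Lemma 4.3.** *Let $\tau$ be a stopping time with $\mathbb P_0[\tau>4^p]\ge1/2$, and let $0<b_q\le2^{-q}$ for $q\le p$. Then*
$$\sum_{q=0}^p\exp\big(-160\,\mathbb E_{-b_q}[\tau]/4^q\big)\le e^{-3}.$$

*Proof.* We discard the terms with infinite expectation. Let $\beta=1/(4e)$ and $x_q=2\mathbb E_{-b_q}[\tau]/(\beta4^q)$. Lemma A.1(i) gives $\mathbb P_{-b_q}[\tau>4^q]\ge\beta$, so $x_q\ge2$.

By Markov's inequality, the event $\mathcal E_q=\{4^q<\tau\le x_q4^q\}$ has probability at least $\beta/2$ under $\mathbb P_{-b_q}$. By Lemma A.1(i) again, $\mathbb P_0[\mathcal E_q]\ge\beta^2e^{-x_q}/4$. On the other hand, whenever $\tau<\infty$,
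$$\sum_q\frac{\mathbb I[\mathcal E_q]}{x_q}\le\sum_{q:4^q<\tau}\frac{4^q}\tau\le\frac43 .$$
Taking expectations under $\mathbb P_0$ gives $\sum_qe^{-2x_q}\le\sum_qe^{-x_q}/x_q\le16/(3\beta^2)<e^7$. Since $x_q\ge2$, we get $\sum_qe^{-7x_q}\le e^{-3}$. Finally, $14/\beta<160$. □

*Proof of Theorem 4.2(a).* Take the index rule of Theorem 3.1, fix $p$, and condition on $\xi$. Let $u$ be the smallest median of the index $z(4^p)$ of an arm with mean zero, and set
$$\tau=\inf\{n\ge0:z(n)>u\}.$$
As there are no atoms, $\mathbb P_0[\tau\le4^p]=1/2$.

Run the rule on two arms with means $(-b,a)$, and let $\tau_1,\tau_2$ be their stopping times. As long as arm 1 has fewer than $\tau_1$ pulls, arm 2 receives at most $\tau_2$ pulls. Hence $N_1\ge\tau_1$ whenever $\tau_2<\infty$. The two times are independent given $\xi$, so
$$F(b,a)\ge\mathbb E_\xi\big[\mathbb E_{-b}[\tau]\cdot\mathbb P_a[\tau<\infty]\big].\tag{3}$$

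Choose a countable set $D\subset(0,1]$ such that restricting $b$ to $D$ changes none of the infima $F_{q,r}$. For $q\le p$, define the following functions of $\xi$:
$$T_q=\min\Big\{4^p,\ \inf_{b\in D,\ b\le2^{-q}}\mathbb E_{-b}[\tau]\Big\},\qquad W_q=\exp(-160\,T_q/4^q).$$
Lemma 4.3 gives $\sum_qW_q\le e^{-3}+\sum_{j\ge0}e^{-160\cdot4^j}\le e^{-2}$.

Let $r\le p$ and $0\le a\le2^{-r}$. Parts (i) and (ii) of Lemma A.1 give, for all $b\le2^{-r}$,
$$\mathbb P_a[\tau<\infty]\ge\tfrac14\exp(-4^{p-r}),\qquad\mathbb P_a[\tau<\infty]\ge\exp\big(-2\,\mathbb E_{-b}[\tau]/4^r\big).$$
So $\mathbb P_a[\tau<\infty]\ge W_r$, and for $r=p$ this probability is also at least $1/(4e)$. Inserting these bounds in (3) and taking infima yields
$$F_{q,p}\ge\mathbb E_\xi[T_q]/(4e),\qquad F_{q,r}\ge\mathbb E_\xi[W_rT_q].$$

It remains to remove the dependence on $\xi$. Set $w_q=(\mathbb E_\xi W_q)^2$. These weights are positive and sum to less than $1/e$. By Jensen's inequality,
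$$4^q\log(1/w_q)\le320\,\mathbb E_\xi[T_q]\le3500\,F_{q,p}.$$
The function $(x,y)\mapsto x^2\log(1/y)$ is convex for $0<y\le e^{-2}$. Indeed, its Hessian has a nonnegative diagonal and determinant $(2\log(1/y)-4)x^2/y^2\ge0$. Jensen's inequality now gives
$$w_r4^q\log(1/w_q)\le2\cdot4^q\,\mathbb E_\xi[W_r^2\log(1/W_q)]\le320\,\mathbb E_\xi[W_rT_q]\le320\,F_{q,r}.\qquad\square$$

### 4.2 Upper Bound

We turn the weights into a chain of increasingly lenient tests. The index of an arm is the first test that it has not failed.

Let $w^p$ be the weights for $p$ in Definition 4.1. Define sequences indexed by $q\ge0$ through
$$n_q^p=\max_{q'\le\min\{q,p\}}4^{q'}\log(1/w^p_{q'}),\qquad m^0=n^0,\qquad m^{p+1}=\min\big\{4m^p,\max\{m^p,n^{p+1}\}\big\},\tag{4}$$
where the operations are coordinatewise. The clipping ensures that $m^p\le m^{p+1}\le4m^p$.

An arm may fail infinitely many tests at once, so the chain has to continue beyond the integers. We use the ordered set of *levels*
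$$0<1<2<\dots<\omega<\omega+1<\dots,$$
which embeds in the real line. Let $m^\omega=\sup_pm^p$, whose entries may be infinite, and let $m^{\omega+k}=4^km^\omega$. Let $\varepsilon_s=2^{-s}$ for finite $s$, and $\varepsilon_s=0$ for $s\ge\omega$.

> **Algorithm 1**
>
> **Input:** the sequences $m^s$.
>
> An arm with $n$ pulls and empirical mean $\hat\mu$ *fails test $s$* if, for some integer $0\le q\le s$,
> $$n\ge384\,m^s_q\qquad\text{and}\qquad\hat\mu<S+\varepsilon_s/4-2^{-q}/8 .$$
> **for** $t=1,2,\dots$ **do**
>
> 1. Give each arm as its index the least level whose test it has never failed.
> 2. Pull an arm of least index and update its empirical mean.

The index is well defined, because an arm with $n$ pulls cannot have failed test $\omega+k$ when $4^k>n$. Theorem 4.2(b) is proved in Appendix B.

## 5 From Two Arms to Many

Two obstructions are already present with two arms.

**Lemma 5.1.** *If $F$ is 2-attainable, then for all $q,r\ge0$,*
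$$F_{q,r}\ge\frac{4^q}{4e^4}\exp(-8F_{r,q}/4^r).\tag{5}$$
*If $F$ is also monotone, then for all $p\ge1$,*
$$\sum_{q=1}^p\exp(-640\,F_{q,p}/4^q)\le e^{-3}.\tag{6}$$

*Proof.* Consider the instances $\nu=(a,-b)$ and $\nu'=(-b',a')$ with $a,b'\le2^{-q}$ and $a',b\le2^{-r}$. Assume $f=F(b,a)<\infty$. Let $\mathcal E$ be the event that arm 1 receives its $4^q$-th pull while arm 2 has at most $2f$ pulls. It contains $\{N_2\le2f\}$, so $\mathbb P_\nu[\mathcal E]\ge1/2$. By Lemma A.1(i),
$$F(b',a')\ge4^q\,\mathbb P_{\nu'}[\mathcal E]\ge4^{q-1}\exp(-4-8f/4^r).$$
Taking infima gives (5).

For (6), relabel the arms at random and fix $\mu_2=2^{-p}$. Then $N_1$ is a stopping time for the rewards of arm 1, with everything else as its seed. When $\mu_1=\mu_2$, symmetry gives $\mathbb P[N_1=\infty]\ge1/2$. Shift the rewards by $2^{-p}$ and apply Lemma 4.3, with $p-1$ in place of $p$ and $b_{q-1}=2^{-p}+2^{-q}$. □

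For two natural classes of bounds, there are no other obstructions.

**Corollary 5.2 (Scale-free bounds).** *Let $g,h:[1,\infty)\to[1,\infty)$ be nondecreasing, with $g(1)=h(1)=1$ and with $g(x)/x^2$ and $h(x)/x^2$ nonincreasing. Set $F(b,0)=\infty$ and*
$$F(b,a)=\begin{cases}g(b/a)/b^2&\text{if }0<a\le b,\\ h(a/b)/a^2&\text{if }a\ge b.\end{cases}$$
*The following are equivalent:*

1. *Some multiple of $F$ is 2-attainable.*
2. *Some multiple of $F$ is attainable.*
3. *The ratio $\lambda/g$ is bounded, where $\lambda(x)=\log(2+\log_2x)+\log(x^2/h(x))$.*

*Proof.* The bound $F$ is monotone. The function $\lambda$ is nondecreasing and satisfies $\lambda(2x)\le\lambda(x)+2$, so it is enough to consider $\lambda_k=\lambda(2^k)$. Statement 2 trivially implies statement 1.

Suppose $CF$ is 2-attainable. Inequality (6) gives $3+\log p\le640\,Cg(2^p)$. Inequality (5) with $(q,r)=(p,0)$ gives $\log(4^p/h(2^p))\le8Cg(2^p)+\log(4e^4C)$. This proves statement 3.

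Now assume statement 3 and take $w_q=e^{-3\lambda_{p-q}}\le(p-q+2)^{-3}$. These weights sum to less than $1/e$, and (1) holds for a multiple of $F$. For (2), if $q\le r$, then
$$w_r\lambda_{p-q}\le w_r\big(\lambda_{r-q}+2(p-r)\big)\le\lambda_{r-q}+1=O(F_{q,r}/4^q).$$
If $q>r$, then
$$w_r\lambda_{p-q}\le\lambda_{p-r}e^{-3\lambda_{p-r}}\le e^{-\lambda_{q-r}}\le4^{r-q}h(2^{q-r})=F_{q,r}/4^q.$$
So a multiple of $F$ is coherent, and Theorem 4.2(b) gives statement 2. □

The choice $h=1$ and $g(x)=1+\log x$ gives one algorithm with
$$\bar{\mathcal R}^S_T\le C\sum_{i:\mu_i<S}\frac{\log(e\Delta_i/\Delta_*)}{\Delta_i}$$
for all $K$ and $T$, where $C$ is universal. At the other end, $h(x)=x^2$ allows $g(x)$ of order $\log\log x$, and no choice of $h$ allows less. In particular, the lower bound $\Delta_i^{-2}$ is not attainable up to a constant factor.

**Corollary 5.3 (Bounds without the excess gap).** *Let $F(b,a)=f(b)$, with $f$ positive, finite and nonincreasing. Some multiple of $F$ is attainable, or equivalently 2-attainable, if and only if $\sum_q\exp(-Cf(2^{-q})/4^q)<\infty$ for some $C$.*

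*Proof.* Necessity is (6). Conversely, take $w_q=\exp(-Cf(2^{-q})/4^q)$, with $C$ so large that the sum is at most $1/e$. Then $CF$ satisfies (1) and (2). □

For example, a multiple of $\widetilde\Delta_i^{-2}\log\log(4/\widetilde\Delta_i)$ is attainable. This includes the case $\Delta_*=0$ of a known optimal mean. It is incompatible with Theorem 8 of Bubeck et al. (2013), whose proof was withdrawn in an erratum (see Garivier et al., 2019).

For arbitrary bounds, inequality (5) is sufficient up to an iterated logarithm.

**Theorem 5.4.** *There is a universal constant $C$ such that, if $F$ is 2-attainable, then*
$$C\Big(F(b,a)+\frac{\log\log(4/a)}{(a+b)^2}\Big)$$
*is attainable.*

*Proof.* Let $H(b,a)=\log\log(4/a)/\max\{a,b\}^2$. This bound is monotone and at least $0.3$, and $H_{q,p}\ge0.4\cdot4^q\log(p+2)$ for $q\le p$. Define the weights by
$$\log(1/w_q)=\min\{8F_{q,p}/4^q,\ 2p\}+2\log(p+2).$$
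Their sum is at most $(p+1)/(p+2)^2\le1/4$, and $4^q\log(1/w_q)\le8F_{q,p}+5H_{q,p}$. Also $\log(1/w_q)\le(p+2)^2$ and $F_{r,p}\ge F_{r,q}$. By (5),
$$w_r4^q\log(1/w_q)\le4^q\max\{e^{-8F_{r,q}/4^r},e^{-2p}\}\le\max\{4e^4F_{q,r},1\}.$$
Hence $4e^4(F+H)$ is coherent, and Theorem 4.2(b) applies. □

The additive term cannot be dropped, even if two arms are replaced by any fixed number.

**Theorem 5.5.** *For all $K\ge2$ and $C\ge1$, there is a monotone gap bound $F$ that is $K$-attainable while $CF$ is not $(K+1)$-attainable.*

The bound consists of a cycle of $K+1$ requirements and is infinite elsewhere. Let $\rho=4^k$ for an integer $k\ge1$. Set $q_j=jk$ for $0\le j<K$, then $q_K=(K+1)k$ and $q_{K+1}=0$. With $d_j=2^{-q_j}$, define
$$G(b,a)=\min\{\rho^j:\ 0\le j\le K,\ b\ge d_j,\ a\ge d_{j+1}\},\qquad\min\emptyset=\infty.\tag{7}$$
Note that $\rho^j=d_j^{-2}$ for $j<K$, whereas $\rho^K=d_K^{-2}/\rho$. With only $K$ arms, at any time one of the requirements can safely be relaxed. This gives the next lemma, which is proved in Appendix C.

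**Lemma 5.6.** *There is a constant $C_K$, independent of $\rho$, such that $C_KG$ is $K$-attainable.*

*Proof of Theorem 5.5.* Take $F=C_KG$ and $L=CC_K$. Suppose an algorithm attains $LG$ with arms labelled $0,\dots,K$. Let $\nu$ be the instance in which each arm $i$ has mean $-d_i$. Let $\nu^j$ be obtained from $\nu$ by changing the mean of arm $j$ to $d_j$. The guarantee gives
$$\mathbb E_{\nu^j}[N_{j-1}]\le L/d_{j-1}^2\quad(1\le j\le K),\qquad\mathbb E_{\nu^0}[N_K]\le L\rho^K.\tag{8}$$

Let $T=d_K^{-2}=\rho^{K+1}$. By downward induction on $j$, we find $y_j,\eta_j>0$ that depend only on $L$ and $K$, such that
$$\mathcal E_j=\{N_i(T)\le y_i/d_i^2\text{ for }i=j,\dots,K\}\quad\text{satisfies}\quad\mathbb P_\nu[\mathcal E_j]\ge\eta_j.$$
For $j=K$, take $y_K=\eta_K=1$. Given the claim for $j$, Lemma A.1(i) yields
$$\mathbb P_{\nu^j}[\mathcal E_j]\ge\theta_j:=\eta_j^2e^{-4y_j}.$$
If $j\ge1$, set $y_{j-1}=2L/\theta_j$. By (8) and Markov's inequality, $\mathbb P_{\nu^j}[\mathcal E_{j-1}]\ge\theta_j/2$. Changing the mean of arm $j$ back gives the claim for $j-1$, with $\eta_{j-1}=(\theta_j/2)^2e^{-4y_j}$.

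On $\mathcal E_0$ we have $N_K(T)\ge\rho^{K+1}-\rho^{K-1}\sum_{i<K}y_i$, which is at least $\rho^{K+1}/2$ for large $\rho$. So $\mathbb E_{\nu^0}[N_K]\ge\theta_0\rho^{K+1}/2$. This contradicts (8) once $\rho>2L/\theta_0$. □

## 6 Discussion

For realizable Gaussian problems, the per-arm bounds that can be guaranteed for every number of arms are the coherent ones, up to universal constants. Index rules attain them without loss. Two-armed arguments find these bounds up to an additive iterated logarithm, but each further arm adds new obstructions.

Our constants are not optimized, and we give no guarantee when all arms are insufficient. We also do not treat bounds that use the number of sufficient arms. A bound on the total regret is a per-arm bound when $K=2$, so Lemma 5.1 and Theorem 5.4 apply to it. For larger $K$ it may shift cost between arms, and Theorem 4.2 does not characterize such bounds. A criterion for $K$-attainability at a fixed $K$ also remains open.

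## A Useful Results

**Lemma A.1.**

*(i) Let $\nu,\nu'$ be Gaussian instances with means $\mu_j,\mu'_j$. Suppose that, for each $j$ with $\mu_j\ne\mu_j'$, the event $\mathcal E$ involves only the first $n_j$ rewards of arm $j$. Then*
$$\mathbb P_{\nu'}[\mathcal E]\ge\mathbb P_\nu[\mathcal E]^2\exp\Big(-\sum_jn_j(\mu_j-\mu'_j)^2\Big).$$

*(ii) Every stopping time $\tau$ of a Gaussian arm satisfies $\mathbb P_{\mu'}[\tau<\infty]\ge\exp(-(\mu-\mu')^2\,\mathbb E_\mu[\tau]/2)$ for $\mu\ne\mu'$.*

*(iii) The empirical means $\hat\mu_n$ of a 1-sub-Gaussian arm with mean $\mu$ satisfy $\mathbb P[\exists n\ge n_0:\hat\mu_n\le\mu-x]\le e^{-n_0x^2/2}$ for $x>0$. The same holds for upper deviations.*

*Proof.* These facts are standard. For (i), apply the Cauchy–Schwarz inequality to $\mathbb P_\nu[\mathcal E]=\mathbb E_{\nu'}[\Lambda\,\mathbb I[\mathcal E]]$. The likelihood ratio $\Lambda$ has second moment $\exp(\sum_jn_j(\mu_j-\mu_j')^2)$.

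For (ii), we may assume $\mathbb E_\mu[\tau]<\infty$. The left side is the $\mathbb P_\mu$-expectation of the likelihood ratio at time $\tau$. Apply Jensen's inequality and Wald's identity.

For (iii), apply Ville's inequality to the supermartingale $\exp(xn(\mu-\hat\mu_n)-nx^2/2)$. □

## B Analysis of Algorithm 1

Let $F$ be coherent, and write $F_{q,\omega}=\sup_pF_{q,p}$. The letters $q$ and $r$ always denote nonnegative integers.

**Lemma B.1.** *At every level $s$, the sequence $m=m^s$ has the following properties.*

1. *It is nondecreasing in $q$, and $m_q\ge4^q$ for $q\le s$.*
2. *$\sum_{q\le s}\exp(-m_q/4^q)\le1$.*
3. *$m_q\le F_{q,r}\exp(m_r/4^r)$ for all $q$ and all $r\le s$.*
4. *If $s\le\omega$, then $m_q\le F_{q,s}$ for all $q$.*

*Proof.* By Definition 4.1 and the monotonicity of $F_{q,r}$, the sequence $n^p$ has all four properties for $s=p$, with $1/e$ in place of $1$ in property 2. This covers $m^0$. Suppose $m^p$ has the properties, and consider $m^{p+1}$ from (4).

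For property 1, minima and maxima preserve monotonicity in $q$. Moreover $m^{p+1}\ge\min\{4m^p,n^{p+1}\}$ and $4m^p_{p+1}\ge4m^p_p\ge4^{p+1}$.

For property 2, the same lower bound shows that the sum is at most
$$\sum_{q\le p}e^{-4m^p_q/4^q}+e^{-1}+\sum_{q\le p+1}e^{-n^{p+1}_q/4^q}\le e^{-3}+2e^{-1}<1.$$

Property 4 follows from $m^{p+1}\le\max\{m^p,n^{p+1}\}$, and it implies property 3 for $r=p+1$.

For a fixed $r\le p$, property 3 is preserved by coordinatewise minima and maxima. It also passes from $m^p$ to $4m^p$, because $4e^x\le e^{4x}$ for $x=m^p_r/4^r\ge1$. This completes the induction.

The level $\omega$ follows by taking monotone limits. The levels $\omega+k$ follow by the same multiplication argument. □

*Proof of Theorem 4.2(b).* We first check that an arm failing test $s'$ also fails every test $s<s'$ at that time. Let $q$ witness the failure of test $s'$. If $q\le s$, then $q$ is also a witness for test $s$, as $m^s_q\le m_q^{s'}$ and $\varepsilon_s\ge\varepsilon_{s'}$. If $q>s$, then $s$ is finite and is itself a witness. Indeed, $m^s_s\le m^{s'}_q$ and $\varepsilon_{s'}/4\le2^{-s}/8=\varepsilon_s/4-2^{-s}/8$.

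Fix an insufficient arm $i$ and a best arm. Let $\tau_s$ be the number of pulls at which arm $i$ first fails test $s$. Here and below, failures refer to the infinite reward sequence of the arm. If the best arm never fails test $s$, its index never exceeds $s$. By the previous paragraph, the index of arm $i$ exceeds $s$ after $\tau_s$ pulls. Hence $N_i\le\tau_s$ on this event.

Choose $q$ with $\widetilde\Delta_i\in(2^{-q-1},2^{-q}]$. Choose $p$ with $\Delta_*\in(2^{-p-1},2^{-p}]$, or $p=\omega$ if $\Delta_*=0$. Then $f:=F_{q,p}\le F(\widetilde\Delta_i,\Delta_*)$, and we may assume $f<\infty$.

*The insufficient arm.* Let $q'=\min\{q,s\}$. In test $s$, the cutoff for the empirical mean belonging to $q'$ exceeds $\mu_i$ by at least $2^{-q'}/8$. For $n\ge384m^s_{q'}$, Lemma A.1(iii) gives $\mathbb P[\tau_s>n]\le\exp(-n4^{-q'}/128)$. By property 1,
$$\mathbb E[\tau_s]\le384\,m^s_{q'}+1+128\cdot4^{q'}\le513\,m_q^s.\tag{9}$$

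*The best arm.* Let $s\ge p$ with $m^s_q<\infty$. Let $r\le s$ and $r'=\min\{r,p\}$. The best mean exceeds the cutoff belonging to $r$ by at least $2^{-r'}/8$. By Lemma A.1(iii) and properties 1 and 3, the probability that $r$ ever witnesses a failure is at most
$$\exp(-3m_r^s/4^{r'})\le\exp(-m^s_r/4^r)\exp(-2m^s_{r'}/4^{r'})\le\exp(-m_r^s/4^r)\,(f/m^s_q)^2.$$
Summing over $r$ with property 2 gives
$$\mathbb P[\text{the best arm ever fails test }s]\le(f/m_q^s)^2.\tag{10}$$

*Conclusion.* For $k\ge0$, let $s_k$ be the least level with $m_q^{s_k}>4^kf$. It exists because $m_q^{\omega+j}\to\infty$, and $s_k>p$ by property 4. It is not $\omega$, since $m^\omega$ is the supremum of the earlier sequences. So $s_k$ has an immediate predecessor, and $m_q^{s_k}\le4^{k+1}f$.

Let $\kappa$ be the least $k$ such that the best arm never fails test $s_k$. By (10), $\mathbb P[\kappa\ge k]\le16^{1-k}$ for $k\ge1$. Moreover, $\kappa$ is independent of the rewards of arm $i$. By (9),
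$$\mathbb E[N_i]\le\sum_{k\ge0}\mathbb P[\kappa=k]\,\mathbb E[\tau_{s_k}]\le513f\Big(4+\sum_{k\ge1}16^{1-k}4^{k+1}\Big)\le13000f.\qquad\square$$

## C Proof of Lemma 5.6

For $l\in\{0,\dots,K\}$, let $G^l$ be the bound (7) with its $l$-th requirement relaxed by a factor $\rho$. Thus
$$G^l_{q,r}=\min\{f_j:\ q\le q_j,\ r\le q_{j+1}\},\qquad f_l=\rho^{l+1},\qquad f_j=\rho^j\ \text{ for }j\ne l.$$

*Step 1: a multiple of each $G^l$ is coherent.* Fix $p$. Let $Q=\{q_0,\dots,q_K,p\}$ and $A=2+\log(K+2)$, and set
$$v_q=\exp\big(-A(1+\operatorname{dist}(q,Q))\big).$$
These weights sum to at most $1/e$. Whenever $q\le u$ with $u\in Q$, they satisfy $4^q\log(1/v_q)\le A4^q(1+u-q)\le A4^u$.

If $l=K$ or $p\le Kk$, then $4^{\min\{q_j,p\}}\le f_j$ for all $j$. In this case $w=v$ satisfies (1) and (2) for $AG^l$.

Otherwise, set $w_q=v_q/\rho$ for $q\le q_l$ and $w_q=v_q$ for $q>q_l$. For $q\le q_j$, we have
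$$4^q\log(1/w_q)\le A4^{q_j}+4^{\min\{q_j,q_l\}}\log\rho.\tag{11}$$
We check each requirement $j$, using $\log\rho\le\rho$.

- If $l\le j<K$, the right side of (11) is at most $(A+1)f_j$. This suffices for both (1) and (2).
- If $j<l$ or $j=K$, it is at most $(A+1)\rho f_j$. Here $q_{j+1}\le q_l<p$, so requirement $j$ does not enter (1). It enters (2) only for $r\le q_l$, where $w_r\le1/\rho$.

Hence $(A+1)G^l$ is coherent. By Theorem 4.2(b), some rule $B_l$ attains $C_1G^l$, where $C_1=13000(A+1)$.

*Step 2: combining the rules.* Consider the $K+1$ disjoint windows $I_l=[\rho^l,\rho^{l+1})$. There are only $K$ arms, so at any time some window contains none of their total pull counts.

The algorithm works in phases. At the start of a phase it picks such an empty window $I_l$, and we call $l$ the *type* of the phase. It then runs $B_l$ from scratch until the total count of some arm enters $I_l$. Each arm enters each window at most once, so there are at most $J=K(K+1)+1$ phases.

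Consider an insufficient arm $i$ with $\widetilde\Delta_i\ge d_j$, in an instance with $\Delta_*\ge d_{j+1}$. Given the past, a phase of type $l\ne j$ pulls this arm at most $C_1\rho^j$ times in expectation. A phase of type $j$ pulls it at most $C_1\rho^{j+1}$ times in expectation.

While the count of arm $i$ lies in $I_j$, no phase of type $j$ is running. By Markov's inequality,
$$\mathbb P[N_i\ge\rho^{j+1}]\le\frac{JC_1\rho^j}{\rho^{j+1}-\rho^j}\le\frac{2JC_1}\rho.$$
The phases of type $j$ that start with the count of arm $i$ below $I_j$ contribute at most $\rho^j$ pulls in total. All other phases of type $j$ start after this count has reached $\rho^{j+1}$. Therefore
$$\mathbb E[N_i]\le JC_1\rho^j+\rho^j+J\cdot\frac{2JC_1}\rho\cdot C_1\rho^{j+1}\le4J^2C_1^2\rho^j.$$
This proves the lemma with $C_K=4J^2C_1^2$. □
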